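# Convergence and failure of Halpern double projection methods with an extrapolated Armijo search

Claude

*Autonomous unpublished manuscript*

**Abstract** The Halpern double projection methods of Shehu and Iyiola start their Armijo-type search from an arbitrary step ρ > 0. For ρ > 1 the trial points can leave the feasible set C. We ask whether the methods still converge when the operator is monotone on the whole Hilbert space and uniformly continuous on bounded sets. If C has nonempty relative interior and dimension at least three, we show that they converge for all such solvable problems and all admissible parameters if and only if ρ ≤ 1 or C is affine. Otherwise, for suitable admissible parameters, they fail even for smooth strongly convex minimization. For convex functions with L-Lipschitz gradient, we prove that the supremum of the safe initial steps is 1 + Θ(L^{-1/2}) as L → ∞, and we determine the constant within a factor √2. For monotone operators with Lipschitz constant L ≥ 1 there is no such margin, even when the operator is affine and C is a polytope in ℝ⁵.

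**Keywords** Monotone operator · Double projection method · Halpern iteration · Armijo search · Extrapolation · Periodic orbit

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C25

## 1 Introduction

Throughout, C is a nonempty closed convex subset of a real Hilbert space H, and $P_C$ is the metric projection onto C. An operator $A:H\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all x, y. It is *$1/L$-cocoercive* if
$$\langle Ax-Ay,x-y\rangle\ge L^{-1}\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
By the Baillon–Haddad theorem [2], an L-Lipschitz gradient of a convex function is $1/L$-cocoercive. We write Γ for the solution set of the variational inequality: find $z\in C$ such that
$$\langle Az,x-z\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

The extragradient method [10] solves (1.1) when a Lipschitz constant of A is known. Iusem and Svaiter [8] removed this requirement by a search that needs no projection in its inner loop. We use their step in the following form. Fix $\gamma,\sigma\in(0,1)$ and $\rho>0$. For $x\in C$ put
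$$p(x)=P_C(x-Ax),\qquad r(x)=x-p(x).$$
If $r=r(x)\ne0$, let η be the first of the numbers $\rho,\rho\gamma,\rho\gamma^2,\dots$ for which
$$\langle A(x-\eta r),r\rangle\ge\tfrac{\sigma}{2}\|r\|^2,\tag{1.2}$$
and set
$$y=x-\eta r,\quad\lambda=\frac{\langle Ay,x-y\rangle}{\|Ay\|^2},\quad\delta(x)=\lambda Ay,\quad Tx=P_C(x-\delta(x)).\tag{1.3}$$
If $r(x)=0$, set $\delta(x)=0$ and $Tx=x$. Variants of this step, including infinite dimensional ones, are studied in [3, 7, 9, 15].

A mapping $S:C\to C$ with fixed point set $F(S)$ is *quasi-nonexpansive* if $\|Sx-z\|\le\|x-z\|$ for $x\in C$ and $z\in F(S)$. The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. To find a point of $F(S)\cap\Gamma$, Shehu and Iyiola [14] combined T with Halpern's iteration [6] in two ways:
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_nx_1+(1-\alpha_n)Tx_n\big),\tag{1.4}$$
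$$x_{n+1}=\alpha_nx_1+\beta_nx_n+\gamma_n\big(\omega_nSx_n+(1-\omega_n)Tx_n\big).\tag{1.5}$$
We call parameter sequences in $(0,1)$ *admissible* if $\alpha_n\to0$, $\sum\alpha_n=\infty$, the other sequences stay in a compact subset of $(0,1)$, and, in (1.5), $\alpha_n+\beta_n+\gamma_n=1$. Their arguments establish the following.

**Theorem 1.1** ([14, Theorems 3.3 and 3.6]) *Let A be monotone and uniformly continuous on bounded sets. Let S be quasi-nonexpansive with $I-S$ demiclosed at zero, and let $F(S)\cap\Gamma\neq\emptyset$. If $\rho\le1$, then for all admissible parameters and all $x_1\in C$, both (1.4) and (1.5) converge strongly to $P_{F(S)\cap\Gamma}x_1$.*

In [14] these theorems are stated for every $\rho>0$, for an operator given on C, and the experiments take $\rho=1$. When $\rho>1$, the point y can lie beyond $p(x)$ and outside C. Then A has to be defined there, and the proof, which uses $y\in C$, no longer applies. This need not be fatal. The projected reflected gradient method of Malitsky [12] evaluates A at the possibly infeasible points $2x_n-x_{n-1}$, and it converges for small steps when A is monotone and Lipschitz on H. It is therefore natural to ask:

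*If A is monotone on all of H, how far beyond $p(x)$ may the search begin?*

We know of no earlier result on this question. In [3, 7, 8, 9, 15] the search is confined to the segment $[x,p(x)]$. The purpose of this paper is to prove the following.

1. Theorem 1.1 remains true for $\rho>1$ if C is affine, or if A is $1/L$-cocoercive and $L(\rho-1)^2<\sigma(2-\rho)$ (Theorem 3.1).
2. Let $\rho>1$, and let C be any non-affine feasible set with nonempty relative interior and dimension at least three. For suitable admissible parameters, both methods fail to minimize some smooth strongly convex function over C (Theorem 3.4). This applies to half-spaces, balls, boxes and simplices.
3. As $\rho\downarrow1$, the bound on L in the first statement cannot be improved by more than a factor 2 (Theorem 4.2).
4. Cocoercivity cannot be replaced by Lipschitz continuity. For every $\rho>1$ and $L>1/\rho$, the methods can fail for an affine strongly monotone L-Lipschitz operator (Theorem 4.4).

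The failures come from attracting periodic orbits. Such orbits were used against the heavy-ball method in [5, 11], and the idea of a cycle on the roots of unity, which appears in Section 4, is taken from [5].

Section 2 collects the tools. Section 3 contains the first two results, and Section 4 gives the examples behind the last two. Section 5 lists what remains open.

## 2 Preliminaries

For $w\in H$ and $q\in C$, we have $q=P_Cw$ if and only if $\langle w-q,x-q\rangle\le0$ for all $x\in C$. In particular,
$$\langle Ax,r(x)\rangle\ge\|r(x)\|^2,\quad\forall x\in C.\tag{2.1}$$
Hence the search (1.2) terminates when A is continuous. Also, $r(x)=0$ if and only if $x\in\Gamma$. Note that $x-\delta(x)$ is the projection of x onto the hyperplane through y with normal $Ay$.

**Lemma 2.1** (Minty's lemma) *If A is monotone and continuous, a point $z\in C$ belongs to Γ if and only if $\langle Aw,w-z\rangle\ge0$ for all $w\in C$.*

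**Lemma 2.2** ([13]) *Let $s_n\ge0$, $a_n\in(0,1)$, $\sum a_n=\infty$ and $s_{n+1}\le(1-a_n)s_n+a_nt_n$. Suppose that $\limsup_kt_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

**Lemma 2.3** ([16]) *Let finitely many triples $(z_i,g_i,c_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy*
$$c_i-c_j-\langle g_j,z_i-z_j\rangle\ge\frac1{2L}\|g_i-g_j\|^2,\quad\forall i,j.$$
*Then some convex function φ on $\mathbb R^d$ with L-Lipschitz gradient has $\varphi(z_i)=c_i$ and $\nabla\varphi(z_i)=g_i$ for all i.*

**Lemma 2.4** ([4]) *The points that have a nearest point in a given nonempty closed subset of H are dense in H.*

The scaling argument in the next lemma is the one behind Afriat's theorem [1].

**Lemma 2.5** *Let $z_k,v_k,w_k,b_k\in\mathbb R^d$ for $1\le k\le K$, and assume that $\langle v_k,z_j-z_k\rangle<0$ whenever $j<k$. For every $M>0$ there are numbers $\kappa_k\ge M$ and a $C^\infty$ convex function φ with Lipschitz gradient such that*
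$$\nabla\varphi(x)=w_k+\kappa_kv_k+\langle b_k,x-z_k\rangle b_k\quad\text{for $x$ near }z_k.$$

*Proof* Take a smooth convex function χ with $\chi(t)=t^2/2$ near 0 and with $\chi''$ compactly supported. Put
$$\ell_k(x)=c_k+\langle w_k+\kappa_kv_k,x-z_k\rangle+\chi(\langle b_k,x-z_k\rangle).$$
For $k=1,\dots,K$ in turn, choose $c_k$ larger than all $\ell_j(z_k)$ with $j<k$. Then choose $\kappa_k\ge M$ so large that $\ell_k(z_j)<c_j$ for $j<k$. It follows that $\ell_k(z_k)>\ell_j(z_k)$ for all $j\ne k$.

Let m be the convolution of the maximum function on $\mathbb R^K$ with a smooth even probability density of small support. It is convex and nondecreasing in each variable, and its first and second derivatives are bounded. The function $\varphi=m(\ell_1,\dots,\ell_K)$ equals $\ell_k$ near $z_k$ and has the required properties. ∎

## 3 Main result

### 3.1 When extrapolation is safe

**Theorem 3.1** *Let $A:H\to H$ be monotone and uniformly continuous on bounded sets. Let S be quasi-nonexpansive with $I-S$ demiclosed at zero, and let $\Omega=F(S)\cap\Gamma\ne\emptyset$. Assume one of the following:*

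(a) *$\rho\le1$;*

(b) *C is affine;*

(c) *A is $1/L$-cocoercive, $\rho>1$ and $L(\rho-1)^2<\sigma(2-\rho)$.*

*Then, for all admissible parameters and all $x_1\in C$, both (1.4) and (1.5) converge strongly to $z=P_\Omega x_1$.*

*Proof* The new point is Step 1 in case (c). Steps 2 and 3 follow the usual pattern, as in [9, 14].

**Step 1.** We claim that there is $c>0$ with
$$\|Tx-z\|^2\le\|x-z\|^2-c\|\delta(x)\|^2,\quad\forall x\in C.\tag{3.1}$$
Let $r=r(x)\ne0$, $g=Ay$ and $\delta=\delta(x)$. Since $\|\delta\|^2=\lambda\langle g,x-y\rangle=\lambda\eta\langle g,r\rangle$, we have
$$\|Tx-z\|^2\le\|x-\delta-z\|^2=\|x-z\|^2-\|\delta\|^2-2\lambda\langle g,y-z\rangle.\tag{3.2}$$
If $y\in C$, then $\langle g,y-z\rangle\ge0$ by Lemma 2.1. This covers (a), (b), and the steps with $\eta\le1$ in (c).

Now assume (c) and $\eta>1$. We have $y-z=(p(x)-z)-(\eta-1)r$ and $\langle Az,p(x)-z\rangle\ge0$. Cocoercivity and (1.2) give
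$$\begin{aligned}\langle g,y-z\rangle&\ge L^{-1}\|g-Az\|^2+(\eta-1)\langle g-Az,r\rangle-(\eta-1)\langle g,r\rangle\\&\ge-\tfrac L4(\eta-1)^2\|r\|^2-(\eta-1)\langle g,r\rangle\\&\ge-\Big(\frac{L(\eta-1)^2}{2\sigma}+\eta-1\Big)\langle g,r\rangle.\end{aligned}$$
By (3.2), the inequality in (3.1) holds at x with the constant $(2-\eta-L(\eta-1)^2/\sigma)/\eta$. This is at least $(2-\rho-L(\rho-1)^2/\sigma)/\rho>0$, which proves the claim.

**Step 2.** Let $u_k\in C$ be bounded with $\delta(u_k)\to0$. We show that all weak cluster points of $\{u_k\}$ lie in Γ. Write $r_k=r(u_k)$, and let $\eta_k$ be the accepted step. The operator A is bounded on bounded sets, and $\|\delta\|\ge\sigma\eta\|r\|^2/(2\|g\|)$. Hence $\eta_k\|r_k\|^2\to0$.

Suppose that $\|r_k\|$ is bounded away from zero along a subsequence. Then $\eta_k\to0$ there, so the step $\eta_k/\gamma$ was tried and rejected. By (2.1),
$$\|Au_k-A(u_k-\eta_kr_k/\gamma)\|\ge\|r_k\|/2,$$
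which contradicts uniform continuity. Thus $r_k\to0$. For $w\in C$,
$$\langle Aw,w-u_k\rangle\ge\langle Au_k,w-u_k\rangle\ge\langle r_k,w-p(u_k)\rangle-\langle Au_k,r_k\rangle\to0,$$
and Lemma 2.1 applies.

**Step 3.** By (3.1) and induction, $\|x_n-z\|\le\|x_1-z\|$. Put $s_n=\|x_n-z\|^2$.

- For (1.4), let $a_n=(1-\beta_n)\alpha_n$ and $u_n=w_n=\alpha_nx_1+(1-\alpha_n)Tx_n$.
- For (1.5), let $a_n=\alpha_n$, $u_n=x_n$ and $w_n=x_{n+1}$.

Use (3.1), the identity for the squared norm of a convex combination, and $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$. In both cases we obtain, for some $c'>0$,
$$s_{n+1}\le(1-a_n)s_n+2a_n\langle x_1-z,w_n-z\rangle-c'\big(\|\delta(x_n)\|^2+\|x_n-Su_n\|^2\big).$$
Take a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. Along it, $\delta(x_n)\to0$ and $x_n-Su_n\to0$. Since $\|Tx_n-x_n\|\le\|\delta(x_n)\|$, also $u_n-x_n\to0$ and $w_n-x_n\to0$. By Step 2 and demiclosedness, the weak cluster points of this subsequence lie in Ω. Hence $\limsup\langle x_1-z,w_n-z\rangle\le0$ along it, and Lemma 2.2 gives $s_n\to0$. ∎

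### 3.2 Failure on non-affine feasible sets

From now on $S=I$ and $\varepsilon=\rho-1>0$. Both methods then take the form
$$x_{n+1}=a_nx_1+(1-a_n-\theta_n)x_n+\theta_nTx_n,\qquad a_n,\theta_n\ge0,\quad a_n+\theta_n\le1.\tag{3.3}$$

**Definition 3.2** Let $\theta\in(0,1]$. The pair $(A,C)$ has a *θ-trap* if $\Gamma\ne\emptyset$ and there are $x_1\in C$, $\epsilon_0>0$ and a finite union V of closed balls disjoint from Γ with the following property: the sequence (3.3) stays in V whenever $a_n+|\theta_n-\theta|\le\epsilon_0$ for all n.

*Remark 3.3* A trapped sequence has no weak cluster point in Γ. If $\theta<1$, a θ-trap defeats both methods with admissible parameters. Indeed, take $\alpha_n=1/(n+n_0)$ with $n_0$ large. In (1.4) take $\beta_n=1-\theta$. In (1.5) take $\gamma_n=\sqrt\theta$, $\omega_n=1-\sqrt\theta$ and $\beta_n=1-\alpha_n-\gamma_n$. A 1-trap defeats the unanchored iteration $x_{n+1}=Tx_n$.

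Dimension and relative interior are understood with respect to the closed affine hull.

**Theorem 3.4** *Let C be a non-affine closed convex set with nonempty relative interior and dimension at least three. Let $\rho>1$ and $\gamma,\sigma,\theta\in(0,1)$. Then there is a $C^\infty$ strongly convex function φ on H, with Lipschitz gradient, such that $(\nabla\varphi,C)$ has a θ-trap.*

*Proof* We may assume that C has nonempty interior and $C\ne H$. Otherwise we work in the closed affine hull, compose the resulting function with the projection onto the hull, and add the squared distance to the hull.

We first treat a half-space. Let $E\cong\mathbb R^3$ be a subspace of H and let $e=(0,0,1)\in E$. Call $s(x)=\langle x,e\rangle$ the *height* of x, and put
$$x'=x-s(x)e,\qquad D=\{x\in H:s(x)\ge0\}.$$
The orbit we construct climbs to height 1 and descends in small steps. At the bottom it makes one step that is cut short by $P_D$.

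**Step 1: a closed polygon.** Put $s_0=\min\{\varepsilon,1\}/4$, $s_1=(1-\theta)s_0$ and $d_0=2s_0$. Choose heights $s_2,\dots,s_{N-1}>s_1$, and put $s_N=s_0$ and $d_i=(s_i-s_{i+1})/\theta$ for $1\le i<N$. We require that:

- the numbers $s_0,\dots,s_{N-1}$ are distinct;
- $s_*=1$ for some index $*$;
- $|d_i|<s_1$ for $i\ge1$, and $\sum_{i\ge1}d_i^2\le s_0^2$.

A fine enough subdivision of the path from $s_1$ to 1 and back to $s_0$ achieves this.

Let $c_i=d_i(s_i-d_i+\varepsilon)$. We have $\sum_{i\ge0}d_i=s_0$, and $d_is_i=(s_i^2-s_{i+1}^2)/(2\theta)+\theta d_i^2/2$ for $i\ge1$. Therefore
$$\sum_{i=0}^{N-1}c_i=\varepsilon s_0-2s_0^2-\Big(1-\frac\theta2\Big)\Big(s_0^2+\sum_{i\ge1}d_i^2\Big)>\varepsilon s_0-4s_0^2\ge0.\tag{3.4}$$
This inequality is the essential use of $\rho>1$.

By (3.4), we can choose numbers $k_i$ with sum zero such that $k_*=c_*$, and $0\ne k_i<c_i$ for $i\ne*$. Next choose $l_i>0$ for $i\ne*$ so that the slopes $k_i/l_i$ are distinct, and put $l_*=-\sum_{i\ne*}l_i$. For small $\tau>0$ define
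$$\delta_i=(\tau k_i,\tau l_i,d_i),\qquad q_i=s_ie-\theta\sum_{j<i}\delta_j',\qquad u_i=q_i-\delta_i.$$
Then $q_N=q_0$, $s(u_0)<0$, and $s(u_i)>0$ for $i\ge1$. Consequently
$$q_{i+1}=(1-\theta)q_i+\theta P_Du_i,\quad0\le i<N.\tag{3.5}$$

Let $\Pi_i\subset E$ be the plane through $u_i$ with normal $\delta_i$. We choose points $y_i\in\Pi_i$ of height $-\varepsilon s_i$. For $y_*=(1/\tau,t,-\varepsilon)$ we have
$$\langle\delta_i,y_*-u_i\rangle=k_i-c_i+\tau l_it+O(\tau^2).$$
So some $t=O(\tau)$ puts $y_*$ on $\Pi_*$. We fix τ so small that this expression is negative for all $i\ne*$.

Order the indices by placing $*$ first and the others by decreasing slope. For $j\ne*$, the points of $\Pi_j$ of height $-\varepsilon s_j$ form a line with direction $(l_j,-k_j,0)$. This direction has negative inner product with $\delta_i$ whenever i comes after j. Taking $y_j$ far enough along the line, we obtain
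$$\langle\delta_i,y_j-y_i\rangle=\langle\delta_i,y_j-u_i\rangle<0\quad\text{whenever $j$ precedes $i$}.\tag{3.6}$$

**Step 2: a convex function.** Put
$$r_i=\frac{q_i-y_i}{\rho},\qquad b_i=\frac{\delta_i-\rho d_ie}{\sqrt\rho\,\|\delta_i'\|}.$$
Note that $s(r_i)=s_i$. List the points $y_i$ in the above order, with $v=\delta_i$. Follow them by the points $q_i$ in order of increasing height, with $v=e$. By (3.6), and since all $y_i$ have negative height, Lemma 2.5 applies. It gives a smooth convex function $\varphi_0$ on E whose gradient $A_0$ is Lipschitz and satisfies
$$A_0x=\kappa_i\delta_i\ \text{ near }y_i,\qquad A_0x=r_i+M_ie+\langle b_i,x-q_i\rangle b_i\ \text{ near }q_i.$$
Here $M_i>0$, and we can arrange that $\kappa_i\|\delta_i\|^2>\rho\sigma\|r_i\|^2/2$.

Consider the step (1.3) for $(A_0,D\cap E)$ at $x=q_i+w$, with $w\in E$ small. The point $x-A_0x$ has negative height, so $r(x)=(A_0x)'+s(x)e$. In particular $r(q_i)=r_i$. The first trial point is
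$$y=y_i+w-\rho\langle b_i,w\rangle b_i'-\rho s(w)e.$$
Since $\langle\delta_i,r_i\rangle=\|\delta_i\|^2/\rho$, this point passes the test (1.2) strictly. By the definition of $b_i$,
$$\langle\delta_i,y-y_i\rangle=\langle\delta_i-\rho d_ie,w\rangle-\rho\langle b_i,w\rangle\langle b_i',\delta_i\rangle=0.$$
Thus $y\in\Pi_i$, and $x-\delta(x)=P_{\Pi_i}x$. By (3.5), the map $F=(1-\theta)I+\theta T$ sends $q_i$ to $q_{i+1}$.

**Step 3: stability.** Let $Q_i$ and Q be the orthogonal projections of E onto $\delta_i^\perp$ and $e^\perp$. The derivative of F at $q_i$ is $(1-\theta)I+\theta Q_i$ for $i\ge1$, and it is $(1-\theta)I+\theta QQ_0$ for $i=0$.

Each of these maps has norm at most one. It preserves the norm of a vector only if the projections occurring in it fix that vector. Hence the product preserves the norm of w only if w is orthogonal to e and to every $\delta_i$. The slopes are distinct, so this forces $w=0$. As E is finite dimensional, the derivative of $F^N$ at $q_0$ has norm less than one.

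Now define, on all of H,
$$\varphi_\mu(x)=\varphi_0(P_Ex)+\tfrac\mu2\|x\|^2,$$
and let $F_\mu$ be the corresponding map for $(\nabla\varphi_\mu,D)$. It leaves E invariant. It is smooth in $(x,\mu)$ near each $(q_i,0)$, because the first trial is accepted strictly and $P_D$ is affine near the relevant points. By the implicit function theorem, for small $\mu>0$ it has a periodic orbit $\tilde q_i\in E$ near $q_i$, at which the derivative of $F_\mu^N|_E$ still has norm less than one.

The number λ depends on the component of x in $E^\perp$ only through the squared norm of that component. So the derivative of $F_\mu$ at $\tilde q_i$ is block diagonal, and on $E^\perp$ it is multiplication by $1-\theta\lambda\mu(1-\rho\mu)$. For small $\mu>0$ this number lies in $(0,1)$. Fix such a μ. Then the derivative of $F_\mu^N$ at $\tilde q_0$ has norm less than one on H.

Let V be a union of closed balls about the points $\tilde q_i$. Take them so small that V is at positive distance from the boundary of D, the map $F_\mu$ is Lipschitz on V, and the first trial passes (1.2) with a uniform margin on V. Every small enough ball about $\tilde q_0$ is mapped by $F_\mu^N$ into a concentric ball of smaller radius. Hence there is $\epsilon_1>0$ with the following property:

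(P) If $x_1=\tilde q_0$, and $\|x_{n+1}-F_\mu x_n\|\le\epsilon_1$ whenever $x_n\in V$, then $x_n\in V$ for all n.

**Step 4: passage to C.** By Lemma 2.4, some interior point of C has a nearest point in $H\setminus\operatorname{int}C$. Translate that nearest point to 0. Then C contains a ball tangent to its boundary at 0, and a supporting hyperplane of C at 0 is tangent to this ball. Choosing e and E accordingly, we have $B(Re,R)\subset C\subset D$ for some $R>0$.

For $k\ge1$ it follows that $B(kRe,kR)\subset kC\subset D$. So $\operatorname{dist}(P_Dw,kC)\to0$ uniformly for w in bounded sets. Since
$$\|P_{kC}w-P_Dw\|^2\le\operatorname{dist}(w,kC)^2-\operatorname{dist}(w,D)^2,$$
we get $P_{kC}\to P_D$ uniformly on bounded sets.

For large k, therefore, $V\subset kC$, and on V the first trial for $(\nabla\varphi_\mu,kC)$ passes (1.2) with a uniform margin. In particular, V contains no solution of this problem. Its map T converges uniformly on V, as $k\to\infty$, to the map T of $(\nabla\varphi_\mu,D)$. By (P), the pair $(\nabla\varphi_\mu,kC)$ has a θ-trap for large k.

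Finally, the scaling $x\mapsto x/k$ carries the iteration for this pair to the iteration for $(\nabla\varphi,C)$, where $\varphi(x)=k^{-2}\varphi_\mu(kx)$. ∎

Theorems 3.1 and 3.4, with Remark 3.3, give the following characterization.

**Corollary 3.5** *Let C have nonempty relative interior and dimension at least three. Fix $\gamma,\sigma\in(0,1)$, $\rho>0$, and one of the methods (1.4), (1.5). This method converges to $P_\Omega x_1$ for all A and S satisfying the standing assumptions of Theorem 3.1, all admissible parameters and all $x_1\in C$ if and only if $\rho\le1$ or C is affine.*

## 4 Two examples in ℝ⁵

Theorem 3.4 gives no useful bound on the Lipschitz constant. We now control this constant by choosing C as well.

Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$. For an integer $N\ge3$ and $\theta\in(0,1]$, put
$$\vartheta=\frac{2\pi}N,\quad\xi=\frac{1-e^{i\vartheta}}\theta,\quad\zeta=1-\xi,\quad U(z_1,z_2,s)=(e^{i\vartheta}z_1,e^{i\vartheta}z_2,s).$$
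Then
$$\operatorname{Re}\xi=\tfrac\theta2|\xi|^2,\qquad|\zeta|^2=1+(1-\theta)|\xi|^2\ge1.$$
Given $X,Y\in\mathbb C$ and $h>0$, let
$$x=(1,X,h),\quad y=(-\varepsilon,Y,-\varepsilon h),\quad r=\frac{x-y}\rho=(1,r_2,h),\quad p=x-r,\quad v=(\zeta,\zeta X,h).$$
Let C be the convex hull of the points $U^jv$ and $U^jp$, $0\le j<N$. We have
$$Ux=(1-\theta)x+\theta v,\tag{4.1}$$
so $x=\theta\sum_{j\ge0}(1-\theta)^jU^{-j-1}v$ belongs to C.

**Lemma 4.1** *Let A be continuous and monotone, with $A(U^jx)=U^jf$ and $A(U^jy)=U^jg$ for all j. Assume that*

(a) *$f=(f_1,r_2,f_3)$ and $|\zeta|\,|1-f_1|\le h(f_3-h)$;*

(b) *$g=\kappa\delta$ with $\delta=(\xi-m\zeta,\xi X,c)$, where $\kappa,m>0$ and $ch<m$;*

(c) *$\langle\delta,x-y\rangle=\|\delta\|^2$ and $\langle g,r\rangle>\frac\sigma2\|r\|^2$.*

*Then $(A+\mu I,C)$ has a θ-trap for every sufficiently small $\mu\ge0$.*

*Proof* The vector $x-f-p=(1-f_1,0,h-f_3)$ is orthogonal to each $U^jp-p$. By (a), it has nonpositive inner product with each $U^jv-p$. Hence $p(x)=p$. By (c), the first trial point y is accepted strictly and $\delta(x)=\delta$.

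The vector $n=x-\delta-v$ equals $(m\zeta,0,-c)$. It satisfies
$$\langle n,v-U^jv\rangle=m|\zeta|^2(1-\cos j\vartheta)>0\quad(0<j<N),\qquad\langle n,v-U^jp\rangle=m|\zeta|^2-ch>0.$$
Therefore $P_C$ equals v on a neighborhood of $x-\delta$.

By symmetry and continuity, there is $b>0$ such that the following holds for all small μ. At points of C within distance b of $U^jx$, the residual of $A+\mu I$ is nonzero, and its map T is constant with value $U^jv$.

Start (3.3) at $x_1=x$. If $\|x_n-U^{n-1}x\|\le b$, then (4.1) gives
$$\|x_{n+1}-U^nx\|\le(1-\theta)b+(a_n+|\theta_n-\theta|)\operatorname{diam}C.$$
So we may take $\epsilon_0=\theta b/\operatorname{diam}C$. Solutions exist because C is compact. ∎

### 4.1 Smooth convex minimization

**Theorem 4.2** *Let $\gamma,\sigma\in(0,1)$, $\theta\in(0,1]$ and $K>2\sigma$. For every $\rho>1$ sufficiently close to 1, there are a polytope $C\subset\mathbb R^5$ and a strongly convex function φ on $\mathbb R^5$ such that $\nabla\varphi$ is $K(\rho-1)^{-2}$-Lipschitz and $(\nabla\varphi,C)$ has a θ-trap.*

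*Proof* All asymptotic statements refer to $\varepsilon\to0$. Put
$$\tau=\varepsilon^{1/5},\quad h=X=\tau,\quad c=\varepsilon\tau/2,\quad m=ch(1+\varepsilon\tau),$$
and choose N so that $|\xi|\sim\tau m$. Define $\delta=(\delta_1,\delta_2,c)$ as in Lemma 4.1(b). Then
$$|\delta_1|^2+|\delta_2|^2\sim m^2\sim\varepsilon^2\tau^4/4,\qquad\|\delta\|^2\sim\varepsilon^2\tau^2/4.$$
Moreover, $\langle\delta,x\rangle=(1+m+\tau^2)\operatorname{Re}\xi-(m-ch)=o(\varepsilon^2\tau^2)$. Hence
$$B:=\langle\delta,x\rangle+\varepsilon hc-\|\delta\|^2\sim\varepsilon^2\tau^2/4.$$
Define $Y\in\mathbb C$ by
$$-\varepsilon\overline{\delta_1}+\overline{\delta_2}\,Y=B.\tag{4.2}$$
Taking real parts gives $\langle\delta,x-y\rangle=\|\delta\|^2$. Since $|\delta_2|\sim\varepsilon\tau^4/2$, we have $Y=O(\varepsilon/\tau^2)$. Thus $r_2\to0$ and $\|r\|\to1$.

Put
$$\kappa=\frac{(1+\tau)\rho\sigma\|r\|^2}{2\|\delta\|^2},\qquad g=\kappa\delta,\qquad f=(1-\tau r_2,\ r_2,\ \tau^{-8}).$$
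Conditions (a)–(c) of Lemma 4.1 hold for small ε. Let
$$L=\frac{\kappa(|\delta_1|^2+|\delta_2|^2)}{B}\sim\frac{2\sigma}{\varepsilon^2}.$$
We check the inequalities of Lemma 2.3 for the triples $(U^jy,U^jg,0)$ and $(U^jx,U^jf,\tau^{-7}/2)$. By symmetry there are three cases.

*Two points of the orbit of y.* Since B in (4.2) is real,
$$\langle g,y-U^jy\rangle=\kappa B(1-\cos j\vartheta)=\frac{\|g-U^jg\|^2}{2L}.$$

*Two points of the orbit of x.* Since $f_1+Xr_2=1$,
$$\langle f,x-U^jx\rangle=1-\cos j\vartheta,\qquad\|f-U^jf\|^2=(2+o(1))(1-\cos j\vartheta).$$
The required inequality holds because $L\to\infty$.

*One point from each orbit.* Here we need
$$\langle U^jg,x-U^jy\rangle+\frac{\|f-U^jg\|^2}{2L}\le\frac{\tau^{-7}}2\le\langle f,x-U^jy\rangle-\frac{\|f-U^jg\|^2}{2L}.$$
Uniformly in j, we have $\|g\|=O(\tau^{-6})$, $\|f-U^jg\|^2/L=O(\tau^{-6})$ and $\langle f,x-U^jy\rangle=\rho\tau^{-7}+O(1)$. So both inequalities hold for small ε.

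Lemma 2.3 now supplies a convex function with L-Lipschitz gradient to which Lemma 4.1 applies. Since $L<K\varepsilon^{-2}$ for small ε, we may add $\frac\mu2\|\cdot\|^2$ with small $\mu>0$. ∎

Fix $\gamma,\sigma\in(0,1)$. Let $\rho(L)$ be the supremum of the numbers $\bar\rho$ such that the conclusion of Theorem 3.1 holds for every $\rho\le\bar\rho$ whenever A is the L-Lipschitz gradient of a convex function. Here H, C and S range over all data satisfying the standing assumptions of that theorem. Theorems 3.1(c) and 4.2, with Remark 3.3, give the following.

**Corollary 4.3** *We have*
$$\sqrt\sigma\le\liminf_{L\to\infty}\sqrt L\,(\rho(L)-1)\le\limsup_{L\to\infty}\sqrt L\,(\rho(L)-1)\le\sqrt{2\sigma}.$$

### 4.2 An affine operator

**Theorem 4.4** *Let $\gamma,\sigma\in(0,1)$, $\theta\in(0,1]$, $\rho>1$ and $L>1/\rho$. There are a polytope $C\subset\mathbb R^5$ and an affine, strongly monotone, L-Lipschitz operator A such that $(A,C)$ has a θ-trap. In particular, for $L\ge1$ no $\rho>1$ is safe for all monotone L-Lipschitz operators.*

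*Proof* Fix $K\in(1/\rho,L)$ and $b=K/3$. Fix $h>0$ with
$$(\rho K-1)h^2>1+b+\rho b^2.\tag{4.3}$$
For $R>0$, let ν be the positive root of
$$\rho R\nu^2-\varepsilon b=\nu(R+\rho\varepsilon b)\tan(\vartheta/2),\tag{4.4}$$
and put
$$Y=R,\qquad X=\frac{R+\rho b}{1+i\rho\nu},\qquad\omega=-\frac{\varepsilon b+i\nu R}{X}.$$
Then $r_2=(X-Y)/\rho=b-i\nu X$. By (4.4), ω is a positive multiple of $\tan(\vartheta/2)-i$, and so is ξ. Hence $\kappa=\omega/\xi$ is positive.

Set
$$m=\frac{b(R+\varepsilon)}\kappa,\qquad c=\frac{bR}{\kappa h},\qquad k=b-\frac{b(R+\varepsilon)\xi+\omega}{\varepsilon},$$
and define
$$A_0(z_1,z_2,s)=\Big(kz_1-bz_2,\ \ bz_1-i\nu z_2,\ \ \frac{bR}h+K(s+\varepsilon h)\Big).$$
This operator commutes with U. Substitution gives
$$g=A_0y=\Big(\omega-b(R+\varepsilon)\zeta,\ \omega X,\ \frac{bR}h\Big)=\kappa(\xi-m\zeta,\xi X,c),$$
$$f=A_0x=\Big(k-bX,\ r_2,\ \frac{bR}h+\rho Kh\Big).$$
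Since $ch<m$, condition (b) of Lemma 4.1 holds.

Now let $N\to\infty$ with $R=t\vartheta^{-2/3}$. The following estimates are uniform for t in compact subsets of $(0,\infty)$. From (4.4),
$$\nu^2R\to\varepsilon b/\rho,\qquad|\omega|\sim\nu,\qquad\kappa\sim\theta\nu/\vartheta.$$
Also $R\xi\to0$, so $k\to b$.

The quadratic form of the linear part of $A_0$ is $\operatorname{Re}k\,|z_1|^2+Ks^2$. Its norm is at most $\max\{|k|+b+\nu,K\}$. Thus $A_0$ is monotone and K-Lipschitz for large N.

Since $|X|\le R+\rho b$ and $R(|\zeta|-1)\to0$, we have
$$|\zeta|\,|1-f_1|\le bR+1+b+\rho b^2+o(1),\qquad h(f_3-h)=bR+(\rho K-1)h^2.$$
By (4.3), condition (a) holds for large N.

It remains to check (c). Both $g_2$ and $r_2$ equal $-i\nu R+O(1)$, while $\operatorname{Re}g_1+g_3h=O(1)$. Therefore
$$\langle g,r\rangle\sim\|r\|^2\sim\nu^2R^2\sim\varepsilon bR/\rho,\qquad\|g\|^2\sim b^2R^2(1+h^{-2}).$$
The first relation gives the inequality in (c). The equality in (c) says that
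$$\frac{\|g\|^2}{\kappa\rho\langle g,r\rangle}=1.$$
The left side is continuous in t. By the estimates above, it converges locally uniformly to $K_0t^{3/2}$, where $K_0>0$ does not depend on t. For large N, the intermediate value theorem therefore gives a solution t near $K_0^{-2/3}$.

Lemma 4.1 now applies, and $A=A_0+\mu I$ has the required properties for small $\mu>0$. ∎

## 5 Final remarks

The restriction $\rho\le1$ in Theorem 1.1 is necessary for the class of operators considered there, even if A is monotone on the whole space. Some extrapolation is possible for cocoercive operators, and for large L the permissible amount is of order $L^{-1/2}$. The results of [14] for $\rho\le1$, including its numerical experiments, are unaffected. To use a larger ρ, it suffices to reject trial points outside C. The proof of Theorem 3.1 then applies unchanged, and only a membership test is added to the inner loop.

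Our counterexamples depend on θ and require $a_n+|\theta_n-\theta|$ to be small from the first iteration. We have not shown failure for every prescribed admissible sequence. We also leave open the case of two-dimensional feasible sets, the exact constant in Corollary 4.3, and the range $1<\rho\le1/L$ for monotone L-Lipschitz operators with $L<1$.

## References

1. Afriat, S.N.: The construction of utility functions from expenditure data. Int. Econ. Rev. **8**, 67–77 (1967)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
3. Bello Cruz, J.Y., Iusem, A.N.: A strongly convergent direct method for monotone variational inequalities in Hilbert spaces. Numer. Funct. Anal. Optim. **30**, 23–36 (2009)
4. Edelstein, M.: On nearest points of sets in uniformly convex Banach spaces. J. Lond. Math. Soc. **43**, 375–377 (1968)
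5. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
6. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
7. Iusem, A.N., Nasri, M.: Korpelevich's method for variational inequality problems in Banach spaces. J. Global Optim. **50**, 59–76 (2011)
8. Iusem, A.N., Svaiter, B.F.: A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization **42**, 309–321 (1997)
9. Kanzow, C., Shehu, Y.: Strong convergence of a double projection-type method for monotone variational inequalities in Hilbert spaces. J. Fixed Point Theory Appl. **20**, 51 (2018)
10. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
11. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
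12. Malitsky, Yu.: Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. **25**, 502–520 (2015)
13. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
14. Shehu, Y., Iyiola, O.S.: Iterative algorithms for solving fixed point problems and variational inequalities with uniformly continuous monotone operators. Numer. Algorithms **79**, 529–553 (2018)
15. Solodov, M.V., Svaiter, B.F.: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)
16. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
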